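\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tmf}{\tau_{\mathrm{mf}}}

\title{Layer Rotation of KV Caches and the Synchronization Barrier\\ in Attention--FFN Disaggregated LLM Serving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Attention--FFN disaggregated (AFD) decoding, $r$ Attention workers with microbatch size $B$ meet at a barrier in every layer, which in lockstep execution costs order $\sqrt{B\log r}$. Existing analyses keep all $L$ layers of a request on one worker. Since AFD ships the activations away after each layer, they could return to a different one. We ask how much of the barrier survives the best static assignment of (slot, layer) pairs to workers. The model is a data-driven pipeline of $m$ microbatches with linear latencies, i.i.d.\ finite-variance slot loads and placement-independent communication cost. We analyze a cyclic rotation that observes no loads and never migrates a cache. If $r$ divides $L$, the pipeline has slack linear in $B$, and the Attention and FFN-side times differ linearly in $B$, rotation attains the mean-field cycle time up to $O(1)$. For light-tailed loads the error is $e^{-\Omega(B)}$. We also prove matching lower bounds over all static placements. Suppose a request may occupy $d$ workers, where $d$ divides $r$, and the slack is $\gamma$ standard deviations of the Attention time. For large $B$ and $1\ll\gamma\ll L$, the optimal barrier term is that of $r/d$ independent workers, divided by $\sqrt{md}$. For large $B$, $1+\gamma^2\ll\min\{r,L\}$ and an Attention-side bottleneck, we determine the optimal overhead with its leading constant. Rotation within disjoint blocks of workers is asymptotically optimal in both regimes.
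\end{abstract}

\section{Introduction}

Attention--FFN disaggregation runs the stateful and stateless halves of a Transformer layer on separate devices \citep{zhu,fu}. Several Attention workers hold KV caches and feed one FFN server, which batches their activations. The FFN cannot start until the slowest worker has delivered, so differences in context length become idle time.

Song et al.~\citep{song} quantified this loss. Let one worker's Attention time have mean $\mu_A$ and standard deviation $\sigma_A\propto\sqrt B$, and let $G$ be the bottleneck time on the FFN side. Their lockstep cycle time is
\begin{equation}\label{eq:song}
\E\max\{G,\ \mu_A+\sigma_AM_r\}+o(\sqrt B),
\end{equation}
where $M_r$ is the maximum of $r$ independent standard normals. They point to load-aware routing as a remedy and expect some variance to remain. The strongest routing guarantee we know is due to Chen et al.~\citep{chen}; see \citep{bu} for an implementation. For geometric decode lengths and an overloaded waiting pool, solving an integer program at each step improves load imbalance by a factor of order at least $\sqrt{B\log r}$ in their scaling regime. That result does not bound wall-clock throughput.

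All of these works give each request one home. In AFD this is a choice. The cache of layer $\ell$ is read only by layer $\ell$, and the activations leave the Attention side between layers anyway. This suggests our question: \emph{how small can the barrier be if the layers of a request may live on different workers, in a pattern fixed in advance?}

Cyclic placement is an old balancing device \citep{nicol}. Its closest use is in FailSafe \citep{failsafe}, which rotates attention heads across layers to even out memory under irregular tensor parallelism. Its authors observe that per-layer synchronization leaves the compute imbalance in place. The same is true in the lockstep model behind \eqref{eq:song}, where placement has no effect. An AFD pipeline, however, lets a worker lag temporarily, and such partial synchronization is known to absorb short-lived delays \citep{chang}. KV imbalance persists for many decode steps, but rotation makes it short-lived at each worker. We quantify this effect and identify regimes in which no static pattern does better.

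\textbf{(i) Removing the barrier term.} We bound the cycle time of rotation for all finite parameters with positive slack. With $r\mid L$ and slack linear in $B$, the excess over mean field is at most $\sigma_A/(2\sqrt{mr})+O(1)$. Away from the Attention/FFN balance point it is $O(1)$, and exponentially small for light tails. No geometric assumption, choice among waiting requests or load measurement is needed.

\textbf{(ii) The optimal barrier at limited spread.} Let each request occupy at most $d$ workers, with $d\mid r$, and let the slack be $\gamma\sigma_A$. For $B\to\infty$ and $1\ll\gamma\ll L$, the best static placement satisfies \eqref{eq:song} with $M_r$ replaced by $M_{r/d}/\sqrt{md}$. The constant is exact for every fixed $r$.

\textbf{(iii) The optimal trade-off with slack.} For $B\to\infty$, $G\le\mu_A$ and $1+\gamma^2\ll\min\{r,L\}$, we find the optimal overhead up to a factor $1+o(1)$. With unrestricted spread it is $\sigma_A\sqrt{\log r/(2(m-1))}$ at zero slack, and $\sigma_A\log(r/\gamma^2)/(2\gamma)$ when $\gamma^2\gg\log r$.

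The lower bounds concern static placements only. Load-aware routing acts on a different decision and is not covered by them. The results are analytical, and we report no simulation or hardware measurements.

\section{Background on Layer Placement: Pipeline and Rotation}\label{sec:bg}

A bundle keeps $m$ microbatches in flight. While one is on the FFN side, each Attention worker processes its share of the other $m-1$. If that takes longer than the FFN round trip, the difference is \emph{slack}, and a worker can fall behind by about that much without delaying anyone. A worker that is slow in every layer soon uses up the slack. A worker that alternates between heavy and light shares may never do so.

\paragraph{Block rotation.} Let $d\mid r$ and $N=md$. Divide the workers into $r/d$ blocks of $d$. Give each block $N$ \emph{groups} of $B$ slots, labelled by $\mathbb Z_N$, with group $q$ belonging to microbatch $q\bmod m$. In the placement $\pi_d$, worker $j\in\{0,\dots,d-1\}$ of a block serves, for layer $\ell$ and microbatch $k$, the group
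\[
m(\ell+j)+k \pmod N .
\]
Within a decode step, every worker of a block therefore walks around the same cycle of groups (Table~\ref{tab:rot}). The conventional placement is $\pi_1$.

\begin{table}[h]
\centering
\caption{Groups served under $\pi_3$ with $m=2$.}\label{tab:rot}
\begin{tabular}{lccc}
\toprule
 & Layer 0 & Layer 1 & Layer 2\\
\midrule
Worker 0 & 0, 1 & 2, 3 & 4, 5\\
Worker 1 & 2, 3 & 4, 5 & 0, 1\\
Worker 2 & 4, 5 & 0, 1 & 2, 3\\
\bottomrule
\end{tabular}
\end{table}

A new request inherits the pattern of its slot, so caches never move after admission. Each token still visits one Attention worker per layer, unlike in schemes that split a context along the sequence. The extra cost is that the residual vector must follow the token to its next worker. We treat communication parameters as the same for all placements, and test the sensitivity to this assumption in Section~\ref{sec:num}.

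\section{Mathematical Model}

There are $r\ge2$ Attention workers, $L$ layers and $m\ge2$ microbatches of $rB$ slots each. A \emph{placement} $\pi$ assigns every (slot, layer) pair to a worker, so that each worker receives exactly $B$ slots of each microbatch at each layer. It is fixed in advance. Its \emph{spread} is the largest number of workers used by one slot.

\subsection{Latency Models}

Round $n=(tL+\ell)m+k$ processes microbatch $k$ at layer $\ell$ of decode step $t$, with all indices starting at zero. Step $t$ begins at round $n_t=tmL$. As in \citep{song}, worker $j$ needs time
\[
a_j(n)=\beta_A+\alpha_A\sum_i Y_i(t),
\]
where the sum is over the $B$ slots it serves in that round and $Y_i(t)$ is the token load of slot $i$. We write $a_j[u,v]=\sum_{n=u}^va_j(n)$.

The FFN side is a deterministic first-come-first-served tandem with total latency $\delta$ and bottleneck time $G$, where $0\le G\le\delta$. The latencies of \citep{song} give $G=\max\{t_C,t_F\}$ and $\delta=t_C+t_F$, with $t_C=\alpha_CrB+\beta_C$ and $t_F=\alpha_FrB+\beta_F$. Let $x_j(n)$ be the time at which worker $j$ finishes round $n$, and $y(n)$ the time at which the FFN output returns. Each task starts as soon as its device and its inputs are ready, which gives the max-plus recursion \citep{bcoq}
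\begin{equation}\label{eq:rec}
\begin{aligned}
x_j(n)&=\max\{x_j(n-1),\,y(n-m)\}+a_j(n),\\
y(n)&=\max\{\textstyle\max_jx_j(n)+\delta,\ y(n-1)+G\}.
\end{aligned}
\end{equation}
All times are zero for $n<0$. The FFN still waits for all $r$ workers in every round.

\subsection{Workload Characterization}

For each $t$, the loads $Y_i(t)$ are i.i.d.\ copies of a variable $Y\ge0$ with mean $\theta$ and variance $\nu^2\in(0,\infty)$. Dependence across steps is arbitrary. This includes the stationary renewal model of \citep{song}. Set
\[
\mu_A=\alpha_AB\theta+\beta_A,\qquad \sigma_A=\alpha_A\nu\sqrt B,\qquad g=(m-1)\mu_A-\delta,\qquad \gamma=g/\sigma_A .
\]
Thus $g$ is the slack and $\gamma$ the normalized slack. We call $Y$ \emph{light-tailed} if, for some $K>0$,
\begin{equation}\label{eq:bern}
\log\E e^{z(Y-\theta)}\le\frac{\nu^2z^2}{2(1-K|z|)}\qquad(|z|<1/K).
\end{equation}
Bounded loads satisfy this condition.

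\subsection{Optimization Objective}

The cycle time is $\tau(\pi)=\limsup_n\E y(n)/n$, and throughput per instance is $rB/((r+1)\tau(\pi))$. Let $\tau_d^*$ be the minimum of $\tau(\pi)$ over placements of spread at most $d\le r$. Since $y(n)\ge a_j[0,n]$ and $y(n)\ge(n+1)G$, every placement satisfies
\[
\tau(\pi)\ge\tmf:=\max\{\mu_A,G\}.
\]
For real $x\ge1$, let $M_x$ have distribution function $\Phi^x$, where $\Phi$ is the standard normal distribution function. Its mean $\kappa_x$ is increasing in $x$, with $\kappa_1=0$ and $\kappa_x\sim\sqrt{2\log x}$. In all limits, $m$, $\alpha_A>0$, $\beta_A\ge0$ and the law of $Y$ are fixed.

\section{Analysis and Optimal Placement}\label{sec:analysis}

We first reduce the pipeline to sums over windows of consecutive rounds. We then bound these sums from above for rotation and from below for every placement.

\subsection{Windows and Timetables}

\begin{lemma}[Window characterization]\label{lem:window}
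The following hold on every sample path.
\begin{enumerate}
\item[(a)] For $0\le u\le v$, we have $y(v)-y(u-m)\ge\max_ja_j[u,v]+\delta$.
\item[(b)] Let $h(n)\ge G$ for $n\ge1-m$, and suppose that
\begin{equation}\label{eq:timetable}
a_j[u,v]+\delta\le\sum_{n=u-m+1}^vh(n)\qquad\text{for all $j$ and }0\le u\le v.
\end{equation}
Then $y(v)\le\sum_{n=1-m}^vh(n)$ for all $v\ge0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:window}. We call $h$ a \emph{timetable}. Lockstep execution pays for the slowest worker in each round separately, whereas \eqref{eq:timetable} constrains only sums along one worker.

\subsection{Cycle Time under Rotation}

In a given step, let $\bar A_b$ be the average Attention time of the $md$ groups of block $b$. These averages are i.i.d.\ with mean $\mu_A$ and variance $\sigma_A^2/(md)$.

\begin{theorem}[Rotation bound]\label{thm:rot}
Let $d\mid r$ and $s=L\bmod d$. Choose any $H\ge G$ such that $\rho:=((m-1)H-\delta)/2>0$. Then
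\begin{equation}\label{eq:rot}
\tau(\pi_d)\le\E\max\{H,\bar A_1,\dots,\bar A_{r/d}\}+\frac{\sigma_A}{L}\sqrt{\frac{rs(d-s)}{md}}+\varepsilon,
\qquad \varepsilon=\frac{m^2rd\,\sigma_A^2}{8\rho}.
\end{equation}
Under \eqref{eq:bern}, one may instead take
\begin{equation}\label{eq:exp}
\varepsilon=mr\,(1+\log(md))\,\frac{U}{e\rho}\,e^{-\rho^2/(2U)},\qquad U=\frac{md\,\sigma_A^2}{4}+\alpha_AK\rho .
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:rot}, uses the fact that deviations from the block average cancel over a full lap. A window of any length therefore carries the deviation of at most two incomplete laps.

\begin{corollary}[Mean-field cycle time]\label{cor:mf}
Fix $r$ and $c>0$. Suppose that $r\mid L$ and $(m-1)\tmf-\delta\ge cB$. As $B\to\infty$, uniformly in $L$, $G$ and $\delta$,
\[
0\le\tau(\pi_r)-\tmf\le\frac{\sigma_A}{2\sqrt{mr}}+O(1).
\]
If also $|\mu_A-G|\ge cB$, then $\tau(\pi_r)-\tmf=O(1)$. For light-tailed $Y$ this improves to $e^{-\Omega(B)}$.
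\end{corollary}

With the latencies of \citep{song} and $m\ge3$, we have $(m-1)\tmf-\delta\ge|t_F-t_C|$. The slack hypothesis then holds for large $B$ whenever $\alpha_F\ne\alpha_C$. The term left at the balance point comes from fluctuations of the bundle's total load. It decreases with $r$, while the barrier term in \eqref{eq:song} increases.

\subsection{Optimal Placement at Limited Spread}

Network locality may confine a request to a few workers. Overlapping worker sets might then seem better than disjoint blocks, since they connect the whole bundle. The next bound shows that they gain nothing at leading order.

\begin{proposition}[Every placement has a heavy worker]\label{prop:heavy}
There are numbers $\omega_B\to0$, depending only on $r$, $m$ and the law of $Y$, with the following property. Take a placement of spread at most $d$ and a window $[u,v]$ of $w$ rounds inside one step. Let $(k,p)=(d,md)$ or, if $w\le mr$, let $(k,p)=(\lceil w/m\rceil,w)$. Then every convex, nondecreasing, $1$-Lipschitz function $\varphi$ satisfies
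\[
\E\varphi\Big(\frac1w\max_ja_j[u,v]\Big)\ \ge\ \E\varphi\Big(\mu_A+\frac{\sigma_AM_{r/k}}{\sqrt p}\Big)-\omega_B\sigma_A .
\]
\end{proposition}

Each slot affects at most $k$ workers in the window. The proof, in Appendix~\ref{app:heavy}, applies Finner's inequality \citep{finner} to this read-$k$ structure \citep{glss}. A convexity argument then handles unequal splits of the layers.

\begin{theorem}[Optimal barrier at spread $d$]\label{thm:spread}
Fix $r$ and $d\mid r$. Let $B\to\infty$, with $L$, $G$ and $\delta$ varying so that $\gamma\to\infty$ and $\gamma/L\to0$. Then both $\tau_d^*$ and $\tau(\pi_d)$ equal
\begin{equation}\label{eq:spread}
\boxed{\ \E\max\Big\{G,\ \mu_A+\frac{\sigma_A}{\sqrt{md}}\,M_{r/d}\Big\}+o(\sqrt B).\ }
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:spread}. For $d=1$, the theorem says that pipelining alone divides the fluctuation term of \eqref{eq:song} by $\sqrt m$ and leaves its order unchanged. For $d=r$, that term has mean zero. The condition $\gamma\ll L$ prevents the slack from absorbing the imbalance of an entire step. When the slack is linear in $B$, it requires $L\gg\sqrt B$.

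\subsection{Optimal Placement at Limited Slack}

With two microbatches, $g=\mu_A-t_C-t_F$. Raising $r$ to use the FFN fully drives this slack toward zero. Consistently with this, Fu et al.~\citep{fu} measure peak throughput where the FFN stage is only just hidden. Corollary~\ref{cor:mf} and Theorem~\ref{thm:spread} do not apply at such a point.

Given $(r,L,d,\gamma)$ with $d\mid r$ and $\gamma\ge0$, let $B\to\infty$ with $\delta=(m-1)\mu_A-\gamma\sigma_A$ and any $G\le\min\{\mu_A,\delta\}$. Define
\[
\underline\Delta=\liminf_{B\to\infty}\frac{\tau_d^*-\mu_A}{\sigma_A},\qquad
\overline\Delta=\limsup_{B\to\infty}\frac{\tau(\pi_d)-\mu_A}{\sigma_A},
\]
and put
\begin{equation}\label{eq:psi}
\Lambda=\log\frac{r}{1+\gamma^2},\qquad \Psi=\max_{w\in\{1,2,\dots\}}\frac{\sqrt{2w\Lambda}-\gamma}{w+m-1}.
\end{equation}

\begin{theorem}[Slack--spread trade-off]\label{thm:slack}
Along any sequence of such parameters with $1+\gamma^2=o(\min\{r,L\})$,
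\begin{equation}\label{eq:slack}
\boxed{\ \underline\Delta\ \sim\ \overline\Delta\ \sim\ \Gamma:=\max\Big\{\Psi,\ \frac{\kappa_{r/d}}{\sqrt{md}}\Big\}.\ }
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:slack}. The two terms are separate obstructions. The second comes from a worker that is heavy for a whole step. The first comes from a worker that is heavy for $w$ rounds, long enough to exhaust the slack. Block rotation meets both bounds without being tuned to $\gamma$.

At $\gamma=0$ the best window is $w=m-1$, so $\Psi=\sqrt{2\log r}/(2\sqrt{m-1})$. For $m=2$, the overhead in units of $\sigma_A\sqrt{2\log r}$ is thus $1$ in lockstep, $1/\sqrt2$ under the conventional placement, and $1/2$ at the optimum. Rotating within pairs of workers already attains $1/2$. When $\gamma^2\gg\log r$, the best window has about $2\gamma^2/\Lambda$ rounds and $\Psi\sim\log(r/\gamma^2)/(2\gamma)$. We do not determine the constant in the crossover $\gamma^2\asymp r$.

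\paragraph{Practical recipe.} Estimate $\theta$ and $\nu^2$ from traces as in \citep{song}. For each candidate $r$, choose a divisor $d$ that the network supports. Use \eqref{eq:spread} in place of \eqref{eq:song} when slack is ample, and \eqref{eq:slack} as a guide when it is scarce. Theorem~\ref{thm:rot} gives a finite-size guarantee for the chosen configuration.

\section{Numerical Illustration}\label{sec:num}

We evaluate the formulas at the calibration of \citep{song}: $B=256$, $(\alpha_A,\beta_A)=(0.00165,50)$, $(\alpha_F,\beta_F)=(0.083,100)$ and $(\alpha_C,\beta_C)=(0.022,20)$. Prompt and decode lengths are independent and geometric with means $100$ and $500$. We take $r=8$, $m=3$ and $L=61$. In cycles, $\mu_A=303.02$, $\sigma_A=13.45$, $G=269.98$ and $\delta=335.04$, so $\gamma\approx20$. Table~\ref{tab:num} lists the leading terms.

\begin{table}[h]
\centering
\caption{Leading-order overhead above $\tmf$, from \eqref{eq:song} and \eqref{eq:spread}.}\label{tab:num}
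\begin{tabular}{lccccc}
\toprule
 & Lockstep & $d=1$ & $d=2$ & $d=4$ & $d=8$\\
\midrule
Cycles & 19.1 & 11.1 & 5.7 & 2.2 & 0.0\\
Relative to $\tmf$ & 6.3\% & 3.6\% & 1.9\% & 0.7\% & 0.0\%\\
\bottomrule
\end{tabular}
\end{table}

For $d=8$ we also have a bound with no asymptotic error. Condition \eqref{eq:bern} holds with $K=500$ (Appendix~\ref{app:geo}). Take $H=296$, so that $\rho=128.48$. The first term of \eqref{eq:rot} exceeds $\mu_A$ by at most $\sigma_A^2/(4mr(\mu_A-H))<0.269$. The second term is below $0.494$, and \eqref{eq:exp} is below $0.335$. Hence
\[
\tau(\pi_8)\le\tmf+1.1,
\]
an overhead below $0.4\%$, although $8$ does not divide $61$. If forwarding the residual raises $t_C$ by $10\%$, the same calculation gives $\tmf+1.25$.

\appendix
\section{Supplementary Materials for Section~\ref{sec:analysis}}

\subsection{Proof of Lemma~\ref{lem:window}}\label{app:window}

Unrolling the first line of \eqref{eq:rec} gives
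\[
x_j(v)=\max_{0\le u\le v}\{y(u-m)+a_j[u,v]\}.
\]
Part (a) follows because $y(v)\ge x_j(v)+\delta$.

For (b), let $C(v)=\sum_{n=1-m}^vh(n)$, with $C(-m)=0$. Then $y\le C$ on $[-m,-1]$. Suppose that $y\le C$ up to round $v-1$. By \eqref{eq:timetable},
\[
x_j(v)+\delta\le\max_u\{C(u-m)+a_j[u,v]+\delta\}\le C(v).
\]
Also $y(v-1)+G\le C(v)$. Hence $y(v)\le C(v)$. \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:rot} and Corollary~\ref{cor:mf}}\label{app:rot}

An \emph{arc} is a set $I$ of cyclically consecutive groups in one block, with $1\le|I|\le N$. There are $mr$ arcs of each length below $N$. Fix a step and let $A_{b,q}$ be the Attention time of group $q$ in block $b$. For an arc of block $b$, put $D_I=\sum_{q\in I}(A_{b,q}-\bar A_b)$, and put $D_\emptyset=0$. Then
\[
\E D_I=0,\qquad \E D_I^2=\sigma_A^2|I|(1-|I|/N)\le N\sigma_A^2/4 .
\]

\paragraph{The timetable.} Any $w$ consecutive rounds of one worker inside the step consist of full laps and a possibly empty arc $I$, with $|I|<N$ and $|I|\le w$. They take time $w\bar A_b+D_I$. For the whole step of worker $j$, call this arc $I_j$. It has length $ms$. Using the loads of step $t$, define
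\[
h_t=\max\{H,\max_b\bar A_b\}+\frac{\max_j(D_{I_j})_+}{mL}+\sum_{0<|I|<N}\frac{(D_I-\rho)_+}{|I|}.
\]
The whole step takes any worker at most $mLh_t$. Any $w$ consecutive rounds inside it take at most $wh_t+\rho$.

Set $h(n)=h_t$ for $n$ in step $t$, and $h(n)=H$ for $n<0$. A window $[u,v]$ splits into whole steps and at most two partial steps, so
\[
a_j[u,v]\le\sum_{n=u}^vh(n)+2\rho .
\]
Moreover $\sum_{n=u-m+1}^{u-1}h(n)\ge(m-1)H=\delta+2\rho$. Thus \eqref{eq:timetable} holds. Since $\E h_t$ does not depend on $t$, we obtain $\tau(\pi_d)\le\E h_0$.

\paragraph{The expectation.} We have
\[
\E\max_j(D_{I_j})_+\le\Big(\sum_j\E D_{I_j}^2\Big)^{1/2}=\sigma_A\sqrt{mrs(1-s/d)},
\]
which gives the second term of \eqref{eq:rot}. The inequality $(x-\rho)_+\le x^2/(4\rho)$ bounds the expected sum over arcs by
\[
mr\sum_{w=1}^{N-1}\frac{\sigma_A^2(1-w/N)}{4\rho}=\frac{mr(N-1)\sigma_A^2}{8\rho}.
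\]
This proves \eqref{eq:rot}.

Now assume \eqref{eq:bern}. Let $X=\alpha_A\sum_ic_i(Y_i-\theta)$ with $|c_i|\le1$ and $\E X^2\le V:=N\sigma_A^2/4$. For $z=\rho/U$ we have $1-\alpha_AKz=V/U$, so $\log\E e^{zX}\le\rho^2/(2U)$. Since $x_+\le e^{zx}/(ez)$,
\begin{equation}\label{eq:chernoff}
\E(X-\rho)_+\le\frac U{e\rho}\,e^{-\rho^2/(2U)} .
\end{equation}
Apply this to each $D_I$ and use $\sum_{w<N}1/w\le1+\log N$ to obtain \eqref{eq:exp}. \hfill$\square$

\paragraph{The corollary.} Take $d=r$ and $H=\max\{G,\mu_A-cB/(2m)\}$. Then $s=0$, $\max\{H,\mu_A\}=\tmf$ and $\rho\ge cB/4$. Hence $\varepsilon=O(1)$, and $\varepsilon=e^{-\Omega(B)}$ under \eqref{eq:bern}. Further,
\[
\E\max\{H,\bar A_1\}-\tmf=\E\big(X-|H-\mu_A|\big)_+,
\]
where $X=\bar A_1-\mu_A$ if $H\ge\mu_A$ and $X=\mu_A-\bar A_1$ otherwise. This is at most $\frac12\E|X|\le\sigma_A/(2\sqrt{mr})$. If $|\mu_A-G|\ge cB$, then $|H-\mu_A|\ge cB/(2m)$. The quadratic bound and \eqref{eq:chernoff}, with $|H-\mu_A|$ in place of $\rho$, then give $O(1)$ and $e^{-\Omega(B)}$ respectively. \hfill$\square$

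\subsection{Proof of Proposition~\ref{prop:heavy}}\label{app:heavy}

Let $Z_i$, one for each slot, be independent standard normals.

\begin{lemma}[Gaussian replacement]\label{lem:clt}
For fixed $r$, $m$ and law of $Y$, there are $\omega_B\to0$ such that
\[
\Big|\E f\Big(\sum_ic_i\frac{Y_i-\theta}{\nu}\Big)-\E f\Big(\sum_ic_iZ_i\Big)\Big|\le\omega_B\sqrt B
\]
for all vectors $c_i\in[0,1]^{mr}$ and all $f$ that are $1$-Lipschitz in the supremum norm.
\end{lemma}

\begin{proof}
Divide both sums by $\sqrt B$. It suffices to show that their Wasserstein-1 distance tends to zero along every sequence of coefficients. Their common covariance $B^{-1}\sum_ic_ic_i^\top$ has entries bounded by $mr$, so we may pass to a subsequence on which it converges to some $\Sigma$. The coefficients are uniformly $O(B^{-1/2})$, so Lindeberg's condition holds, and both sums converge weakly to $\mathcal N(0,\Sigma)$. Their second moments are bounded, so both also converge in Wasserstein-1 distance.
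\end{proof}

\paragraph{Counting.} Let $c_{ij}$ be the fraction of the $w$ rounds in which worker $j$ serves slot $i$. Then $\sum_ic_{ij}=B$ and
\[
\frac1wa_j[u,v]=\mu_A+\alpha_A\sum_ic_{ij}(Y_i-\theta).
\]
For either choice of $(k,p)$, each slot has at most $k\le r$ nonzero coefficients, and there are at most $rBp$ nonzero coefficients in total. For the first choice, this holds because each of the $mrB$ slots uses at most $d$ workers. For the second, a slot appears once in every $m$ rounds, and a worker serves $B$ slots per round.

Put $S_j=\sum_ic_{ij}Z_i$ and $\varsigma_j^2=\sum_ic_{ij}^2$. If worker $j$ has $p_j$ nonzero coefficients, Cauchy--Schwarz gives $\varsigma_j\ge B/\sqrt{p_j}$. By convexity of $x\mapsto x^{-1/2}$,
\begin{equation}\label{eq:sbar}
\bar\varsigma:=\frac1r\sum_j\varsigma_j\ge\sqrt{B/p}.
\end{equation}

\paragraph{Decoupling.} Finner's inequality \citep{finner} states the following. If $f_j\ge0$ are functions of independent variables, and each variable enters at most $k$ of them, then $\E\prod_jf_j\le\prod_j(\E f_j^k)^{1/k}$. Taking indicators gives
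\[
\Prob(\max_jS_j\le z)\le\prod_j\Phi(z/\varsigma_j)^{1/k}=\Prob(\max_j\varsigma_jV_j\le z),
\]
where the $V_j$ are i.i.d.\ with distribution function $\Phi^{1/k}$.

Let $\psi(z)=\varphi(\mu_A+\alpha_A\nu z)$, which is convex and nondecreasing. The map $\varsigma\mapsto\E\psi(\max_j\varsigma_jV_j)$ is convex and symmetric. Averaging over permutations of the workers therefore gives
\[
\E\psi(\max_jS_j)\ge\E\psi(\max_j\varsigma_jV_j)\ge\E\psi(\bar\varsigma\max_jV_j)=\E\psi(\bar\varsigma M_{r/k}).
\]
Finally, $x\mapsto\E\psi(xM_{r/k})$ is convex. For $x\ge0$ it is at least $\psi(x\kappa_{r/k})\ge\psi(0)$, so it is nondecreasing on $[0,\infty)$. We may thus replace $\bar\varsigma$ by the lower bound \eqref{eq:sbar}. Lemma~\ref{lem:clt} returns from $Z_i$ to $Y_i$ at a cost of $\alpha_A\nu\omega_B\sqrt B=\omega_B\sigma_A$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:spread}}\label{app:spread}

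\paragraph{Lower bound.} Take the window of the last $w=mL-m+1$ rounds of step $t$. Lemma~\ref{lem:window}(a) and the bound $y(n)-y(n-1)\ge G$ give
\[
\frac{y(n_{t+1}-1)-y(n_t-1)}{mL}\ge\varphi\Big(\frac1w\max_ja_j[u,v]\Big),\qquad
\varphi(x)=\max\Big\{G,\frac{wx+\delta}{mL}\Big\}.
\]
Apply Proposition~\ref{prop:heavy} with $(k,p)=(d,md)$, use $w\mu_A+\delta=mL\mu_A-g$, and sum over steps. For all values of the parameters,
\begin{equation}\label{eq:lb1}
\tau_d^*\ge\E\max\Big\{G,\ \mu_A+\Big(1-\frac{m-1}{mL}\Big)\frac{\sigma_AM_{r/d}}{\sqrt{md}}-\frac g{mL}\Big\}-\omega_B\sigma_A .
\end{equation}
The hypotheses imply $L\to\infty$ and $g/L=o(\sigma_A)$, so the right side equals \eqref{eq:spread}.

\paragraph{Upper bound.} Apply Theorem~\ref{thm:rot} with $H=\max\{G,\mu_A-g/(2m)\}$, for which $\rho\ge g/4$. The last two terms of \eqref{eq:rot} are $O(\sigma_A/L)$ and $O(\sigma_A/\gamma)$. Replacing $H$ by $G$ in the first term changes it by at most
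\[
\E\big(\mu_A-g/(2m)-\bar A_1\big)_+=O(\sigma_A/\gamma).
\]
By Lemma~\ref{lem:clt}, the $r/d$ block averages may be replaced by independent $\mathcal N(\mu_A,\sigma_A^2/(md))$ variables at a cost of $o(\sigma_A)$. This gives \eqref{eq:spread}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:slack}}\label{app:slack}

The hypothesis implies $\Lambda\to\infty$ and $L\to\infty$. Implied constants may depend on $m$. Since $\underline\Delta\le\overline\Delta$, it suffices to bound $\underline\Delta$ from below and $\overline\Delta$ from above.

\paragraph{The maximizing window.} Put $\eta=\gamma/\sqrt{2\Lambda}$. As a function of real $w>0$, the ratio in \eqref{eq:psi} increases up to
\[
w_c=\big(\eta+\sqrt{\eta^2+m-1}\big)^2\ge4\eta^2+m-1
\]
and decreases afterwards. Every integer maximizer $w^*$ is within distance $1$ of $w_c$. Therefore
\begin{equation}\label{eq:wstar}
\sqrt{w^*}\ge2\eta,\qquad w^*\asymp1+\eta^2,\qquad \Psi\asymp\frac{\Lambda}{\gamma+\sqrt\Lambda}.
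\end{equation}
In particular $w^*=O(1+\gamma^2)$ and $\gamma/L=o(\Psi)$.

Now regard $\Psi$ as a function of $\Lambda>0$ with $\gamma$ fixed. Locally it is a maximum of finitely many smooth functions. By \eqref{eq:wstar}, each active one has derivative
\[
\frac{\sqrt{w^*}}{2(\sqrt{w^*}-\eta)}\le1
\]
in log--log coordinates. Thus $\Psi(\zeta\Lambda)\le\zeta\Psi(\Lambda)$ for $\zeta\ge1$, which means that
\begin{equation}\label{eq:scale}
\gamma+\zeta\Psi\cdot(w+m-1)\ge\sqrt{2w\zeta\Lambda}\qquad\text{for all integers }w\ge1\text{ and all }\zeta\ge1 .
\end{equation}

\paragraph{Lower bound.} From \eqref{eq:lb1},
\[
\underline\Delta\ge(1-1/L)\,\kappa_{r/d}/\sqrt{md}-o(\Psi).
\]
For the other term, let $w=w^*$, $k=\lceil w/m\rceil$ and $J=\lfloor mL/(w+m-1)\rfloor$. Eventually $w\le mr$, and $J\to\infty$. Cut each step into $J-1$ pieces of $w+m-1$ rounds and one final piece containing the remaining rounds. In each piece, apply Lemma~\ref{lem:window}(a) to all but its first $m-1$ rounds.

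By Proposition~\ref{prop:heavy} with $\varphi(x)=x$, the expected increase of $y$ over each of the first $J-1$ pieces is at least
\[
(w+m-1)\mu_A+\sigma_A\big(\sqrt w\,\kappa_{r/k}-\gamma-w\omega_B\big).
\]
Over the final piece it is at least $\mu_A$ times the length of the piece, minus $g$, as one sees by following a single worker. Summing over pieces and steps, and letting $B\to\infty$, gives
\[
\underline\Delta\ge\frac{J-1}{mL}\big(\sqrt w\,\kappa_{r/k}-\gamma\big)-\frac\gamma{mL}.
\]
Here $(J-1)/(mL)\sim1/(w+m-1)$. Also $r/k\ge r/w=\Omega(e^\Lambda)$, so $\kappa_{r/k}\ge(1-o(1))\sqrt{2\Lambda}$. By \eqref{eq:wstar}, $\gamma\le\frac12\sqrt{2w\Lambda}$, so subtracting $\gamma$ at most doubles the relative error. Hence $\underline\Delta\ge(1-o(1))\Psi$. Together, the two bounds give $\underline\Delta\ge(1-o(1))\Gamma$.

\paragraph{A timetable for small slack.} For step $t$, put $\xi_{b,q}=(A_{b,q}-\mu_A)/\sigma_A$. Let $\xi(I)$ be the sum over an arc and $\bar\xi_b$ the block average. Define
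\[
Q=\max_I\frac{\xi(I)-\gamma}{|I|+m-1},\qquad X=\max_b\bar\xi_b,\qquad \lambda_t=\max\{0,Q,X\},
\]
and let $h_t=\mu_A+\sigma_A\lambda_t$ and $R_t=g+(m-1)\sigma_A\lambda_t$. Any $w\ge1$ consecutive rounds of a worker inside step $t$ consist of full laps and one nonempty arc. They therefore take at most $wh_t+R_t$.

Set $h(n)=h_t+R_t\mathbf 1\{n=n_t\}$ in step $t$, and $h(n)=\mu_A$ for $n<0$. Then $h\ge\mu_A\ge G$. To verify \eqref{eq:timetable}, cut $[u,v]$ at the step boundaries. Each piece after the first begins at the first round of its step, so its work is at most its total $h$. Suppose the first piece $[u,v']$ lies in step $t$ and has $w$ rounds. Then
\[
a_j[u,v']+\delta\le wh_t+R_t+\delta=(w+m-1)h_t .
\]
If $u-m+1\ge n_t$, this is at most $\sum_{n=u-m+1}^{v'}h(n)$. Otherwise that sum includes round $n_t$, and so is at least
\[
(m-1)\mu_A+wh_t+R_t\ge(w+m-1)h_t .
\]
Thus \eqref{eq:timetable} holds.

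The variable $\lambda_t$ is a $1$-Lipschitz function of the $\xi_{b,q}$ in the supremum norm. Lemmas~\ref{lem:window}(b) and~\ref{lem:clt} give
\begin{equation}\label{eq:ub}
\overline\Delta\le(1+1/L)\,\E\lambda+\gamma/(mL),
\end{equation}
where $\lambda=\max\{0,Q,X\}$ and, from now on, the $\xi_{b,q}$ are independent standard normals.

\paragraph{Bounding $Q$.} We use a dyadic argument of the kind familiar from multiscale scan statistics \citep{ds}. For each power of two $w\le N$, cut every block's cycle into $\lceil N/w\rceil$ intervals of at most $w$ groups. A \emph{class} consists of the arcs with $w\le|I|<2w$ that start in one such interval. There are at most $2mr/w$ classes at scale $w$.

For a class, let $F=\max_I\xi(I)/\sqrt{|I|}$. Each of its arcs is a union of subintervals of three fixed segments, each containing $w$ distinct groups. By Doob's inequality, the largest absolute partial sum along a segment has mean at most $2\sqrt w$. A subinterval sum is a difference of two partial sums, so $\E F\le12$. Since $F$ is $1$-Lipschitz in the Euclidean norm, Gaussian concentration gives
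\[
\Prob(F>z)\le e^{-(z-12)^2/2}\qquad(z\ge12).
\]

Fix $\epsilon\in(0,1/4)$ and let $\zeta\ge1$. If $Q>\zeta\Psi$, then by \eqref{eq:scale} some class, say at scale $w$, has
\[
F>z:=\max\{\sqrt{2\zeta\Lambda},\ \gamma/\sqrt{2w}\}.
\]
Once $\Lambda$ is large in terms of $\epsilon$,
\[
\frac{(z-12)^2}{2}\ge(1-\epsilon)\frac{z^2}2\ge(1-2\epsilon)\zeta\Lambda+\frac{\epsilon\gamma^2}{4w}.
\]
The sum of $w^{-1}e^{-\epsilon\gamma^2/(4w)}$ over powers of two is $O_\epsilon(1/(1+\gamma^2))$. Indeed, drop the exponential when $w\ge\gamma^2$, and use $e^{-x}\le2/x^2$ when $w<\gamma^2$. A union bound now gives, uniformly in $\zeta\ge1$,
\[
\Prob(Q>\zeta\Psi)=O_\epsilon\big(e^{\Lambda-(1-2\epsilon)\zeta\Lambda}\big).
\]
Integrating from $\zeta_0=1/(1-2\epsilon)$ yields $\E(Q-\zeta_0\Psi)_+=O_\epsilon(\Psi/\Lambda)=o(\Psi)$.

\paragraph{Bounding $X$ and concluding.} We have $\E X=\kappa_{r/d}/\sqrt{md}$. The Gaussian Poincar\'e inequality gives $\E(X-\E X)_+\le1/\sqrt{md}$. This is $o(\Gamma)$. Along subsequences with $r/d\to\infty$, the reason is that $\kappa_{r/d}\to\infty$. Along subsequences with $r/d$ bounded, it is $O(r^{-1/2})$, while $\Psi=\Omega(1/(1+\gamma))$ and $1+\gamma=o(\sqrt r)$. Therefore
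\[
\E\lambda\le\zeta_0\Gamma+\E(Q-\zeta_0\Psi)_++\E(X-\E X)_+\le(\zeta_0+o(1))\Gamma .
\]
Substitute this into \eqref{eq:ub}, use $\gamma/L=o(\Psi)$, and let $\epsilon\downarrow0$. \hfill$\square$

\section{Supplementary Materials for Section~\ref{sec:num}}\label{app:geo}

The stationary load is the sum of two independent geometric variables, the prompt length and the age, with success probabilities $1/100$ and $1/500$ \citep{song}. A geometric variable with success probability $p$ has variance $(1-p)/p^2$. For $n\ge2$, its $n$th cumulant is
\[
\sum_{k\ge1}k^{n-1}(1-p)^k\le\sum_{k\ge1}k(k+1)\cdots(k+n-2)(1-p)^k=\frac{(n-1)!\,(1-p)}{p^n}.
\]
Summing the cumulant series gives \eqref{eq:bern} with $K=1/p$. Adding the two independent variables gives $K=500$, with $\theta=599$ and $\nu^2=259{,}400$.

\end{document}
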